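# A vertex-by-vertex bound for local search on the capacitated max-k-cut problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Without capacities, local search for the max-k-cut problem leaves at most $1/k$ of the weight at every vertex uncut. We show that capacities cost essentially at most one subset. Every weighted graph has a partition into $k$ subsets, with sizes differing by at most one, in which the uncut weight at each vertex is at most $\frac{1+\epsilon}{k-1}$ of its weighted degree plus $C$ times the weight of its heaviest edge. The constant $C$ depends only on $\epsilon$, and the bound is nontrivial for $k\ge3$. For arbitrary sizes $n_1\le\cdots\le n_k$ with sum $n$, the fraction in the $i$-th subset is $(1+\epsilon)n_i/(n-n_{k-1})$. The partition is found by a randomized local search algorithm in expected pseudo-polynomial time. We also show that the denominator cannot in general be replaced by $n$, and that $\frac1{k-1}$ is the exact threshold for weighted graphs of bounded degree with a few preassigned vertices.

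Keywords: Equitable partition; judicious partition; local search; max-k-cut problem.

## INTRODUCTION

In the capacitated max-k-cut problem, the vertices of an edge-weighted graph must be distributed among $k$ subsets of limited sizes, so that as much weight as possible runs between different subsets. If the limits are removed, one can move single vertices until no move helps. Every vertex then has at least $1-\frac1k$ of its incident weight in the cut, and the approximation ratio $1-\frac1k$ follows by summation. It is natural to ask how much of this survives under capacities.

Gaur *et al*. (2008) tried to recover the ratio $1-\frac1k$ with a size-weighted swap rule, which need not terminate (Gaur *et al*., 2011). Wu & Zhu (2014) gave a terminating rule, and proved the ratio $\frac{k-1}{k+1}$ for it when the subsets have equal sizes. Ageev & Sviridenko (2000) obtained the ratio $\frac12$ for arbitrary sizes by linear programming. These results concern the total weight, and promise nothing to an individual vertex.

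The guarantee for individual vertices has been studied in graph theory. Bollobás & Scott (2002) conjectured that every graph has a bisection in which each vertex of degree $d$ has at least $(d-1)/2$ neighbors on the other side. Ji *et al*. (2019) found counterexamples. Ma & Wu (2026) proved the bound $d/4-o(d)$ for all graphs. They also applied their method to more subsets of prescribed sizes, again reaching half of the value of a random partition. Other results restrict the degrees or have an error that grows with the graph. The theorem of Hajnal & Szemerédi (1970) requires maximum degree below $k$, and the discrepancy method of Li *et al*. (2023) has an error of order $\sqrt n$ for fixed $k$.

In this paper we prove a bound that holds for all weighted graphs, all $k$ and all sizes. Let $d(u)$ be the total weight, and $m(u)$ the largest weight, of the edges at a vertex $u$. For sizes $n_1\le\cdots\le n_k$ with sum $n$, we find a partition in which the uncut weight at every vertex $u$ of the $i$-th subset is at most

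$$(1+\epsilon)\frac{n_i}{n-n_{k-1}}\,d(u)+C\,m(u), \qquad (1)$$

where $C$ depends only on $\epsilon$ (Theorem 3). A star shows that a term in $m(u)$ is needed. In a complete graph the uncut fraction is $\frac{n_i-1}{n-1}$, so the coefficient of $d(u)$ is optimal up to the factor $(1+\epsilon)/(1-n_{k-1}/n)$. For equal sizes, the coefficient is $1+\epsilon$ times the one that unconstrained local search gives with $k-1$ subsets. We know of no earlier bound, for graphs with unrestricted degrees, whose coefficient is asymptotic to $\frac1k$ and whose error is independent of $n$. For $k=2$, formula (1) says nothing about the larger subset.

Like Ma & Wu (2026), we start from a random assignment, repair it, and use the untouched vertices to correct the sizes. The difficulty is that a repair can spread through the whole graph. We confine it to $2k-1$ layers, across which the subsets are withdrawn from the local search one at a time. This is related to the use of a spare color on concentric layers in precoloring extension (Albertson & Moore, 1999). The potential function of the search is of the type used by Lovász (1966), and Lemma 1 adapts an argument of Harvey (2015).

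## LOCAL SEARCH ALGORITHM

Let $G=(V,E)$ have $n$ vertices, edge weights $w(u,v)\in Z^+$ and total weight $W$. Put $w(u,v)=0$ for non-edges. For $X\subseteq V$ write $w_{uX}=\sum_{v\in X}w(u,v)$, so that $d(u)=w_{uV}$ and $m(u)=\max_v w(u,v)$.

Given capacities $S_i$ with sum at least $n$, choose any sizes $n_i\le S_i$ with sum $n$ and discard the zeros. We assume throughout that $k\ge2$, $1\le n_1\le\cdots\le n_k$ and $0<\epsilon\le1$. Set

$$\rho_i=\frac{n_i}{n-n_{k-1}},\qquad g=\lceil 30/\epsilon\rceil,\qquad \eta=\frac1g,\qquad \gamma=\frac{\eta}{k},\qquad \Lambda=kg^4 .$$

Note that $\rho_i\le1$ and $n-n_{k-1}\ge n/2$.

We normalize the weights at each vertex by

$$a(u,v)=\frac{w(u,v)}{d(u)+\Lambda m(u)},\qquad a_u(X)=\sum_{v\in X}a(u,v),$$

with $a(u,v)=0$ if $u$ is isolated. Then $a(u,v)\le1/\Lambda$ and $a_u(V)\le1$. Let $H$ be the set of vertices $v$ with $\sum_u a(u,v)>3kg$. Since all the numbers $a(u,v)$ sum to at most $n$, we have $|H|\le\gamma n/3$.

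An ordering $v_0,\ldots,v_{\nu-1}$ of a set $X$ is called *even* if, for every $u\in V$ and every interval $I\subseteq[0,1)$ of length $|I|$,

$$a_u(\{v_t: t/\nu\in I\})\le |I|\,a_u(X)+8\eta. \qquad (2)$$

Lemma 1 below provides such an ordering for every $X\subseteq V\setminus H$.

Call an index $i$ *large* if $n_i\ge\gamma n$. The index $k$ is large. Put $\theta_i=n_i/(n-n_{k-1}-\eta n)$ for large $i$, and $\theta_i=0$ otherwise. The sizes with indices that are not large sum to at most $\eta n$. Hence

$$\theta_i\le\rho_i+3\eta\ \text{ for all } i,\qquad \sum_{i\ne j}\theta_i\ge1\ \text{ for all } j\le k-1. \qquad (3)$$

Divide $[0,1)$ into the intervals $I_i=[\theta_1+\cdots+\theta_{i-1},\,\theta_1+\cdots+\theta_i)\cap[0,1)$, and let $q_i=|I_i|$. By (3),

$$q_i\le\theta_i,\qquad q_j+\cdots+q_k\le\theta_{j+1}+\cdots+\theta_k\quad(1\le j\le k-1). \qquad (4)$$

For a set $J$ of indices, $q(J)$ and $\theta(J)$ denote the corresponding sums. Let $\mathcal J$ consist of the sets $\{i\}$ and $\{i,\ldots,k\}$, $1\le i\le k$. The algorithm is as follows.

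**Initialization.**

(a) Give each $v\in H$ an independent label $\lambda(v)$, equal to $i$ with probability $q_i$. Let $L_0$ be the set of all $u\in V$ such that, for some $J\in\mathcal J$,

$$a_u(\{v\in H:\lambda(v)\in J\})>q(J)\,a_u(H)+\eta .$$

Put $L_{-1}=\emptyset$, and for $t\ge0$ put

$$L_{t+1}=L_t\cup\{u\in V:a_u(L_t)>\eta\}. \qquad (5)$$

Repeat (a) until $|L_{2k-2}|\le\gamma n/3$.

(b) Let $U=H\cup L_{2k-2}$ and $F=V\setminus U$. Take an even ordering $v_0,\ldots,v_{\nu-1}$ of $U\setminus H$, and put $\lambda(v_t)=i$ when $t/\nu\in I_i$.

(c) The *level* $\ell(v)$ of $v\in U$ is the least $t\le 2k-2$ with $v\in L_t$, or $2k-2$ if there is none. If $2\lambda(v)\le\ell(v)$, call $v$ *fixed* and give it the list $A(v)=\{\lambda(v)\}$. Otherwise call $v$ *movable* and give it the list

$$A(v)=\{i: i\text{ is large and }2i\ge\ell(v)+2\},$$

which contains $k$. Partition $U$ into $U_1,\ldots,U_k$ by giving each vertex any index from its list.

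**Iterative step.** Look for $u\in U_i$ and $l\in A(u)$ with

$$\frac{w_{uU_i}}{n_i}>\frac{w_{uU_l}}{n_l}. \qquad (6)$$

While such a pair exists, move $u$ to $U_l$.

**Termination.** Cut an even ordering of $F$ into consecutive blocks $F_1,\ldots,F_k$ with $|F_i|=n_i-|U_i|$. Return $V_i=U_i\cup F_i$, $i=1,\ldots,k$.

**Remark 1.** For $j<k$, movable vertices can use subset $j$ only at levels up to $2j-2$. No vertex of level $2j-1$ uses it. From level $2j$ on, it is used exactly by the vertices labeled $j$. Thus level $2j-1$ shields these vertices from the search. The second inequality in (4) says that the later subsets can absorb the vertices displaced from subset $j$.

We use two standard results. The first is the inequality of Hoeffding (1963): a sum of independent variables with values in intervals $[0,c_s]$ exceeds its mean by more than $z>0$ with probability at most $\exp(-2z^2/\sum c_s^2)$.

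The second is the local lemma in the form of Moser & Tardos (2010). Consider finitely many events determined by independent variables. Suppose that numbers $x(E)\in(0,1)$ satisfy $\Pr(E)\le x(E)\prod(1-x(E'))$, where $E'$ runs over the other events sharing a variable with $E$. Then repeatedly resampling the variables of an occurring event leads to an outcome in which no event occurs. The expected number of resamplings is at most $\sum x(E)/(1-x(E))$.

**Lemma 1.** Every $X\subseteq V\setminus H$ has an even ordering, and one can be found in expected time polynomial in the input size and $g$.

**Proof.** Let $\nu=|X|$. If $\nu\le kg^3$, then $a_u(X)\le\nu/\Lambda\le\eta$ and every ordering is even. Otherwise write $\nu=gh+r$ with $0\le r<g\le h$. Set $r$ vertices aside and divide the others into $h$ groups of size $g$. Number the vertices of each group by an independent uniform permutation of $0,\ldots,g-1$, and let $P_c$ be the set of vertices numbered $c$. The ordering lists $P_0,\ldots,P_{g-1}$ and then the $r$ remaining vertices.

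A *run of length $c$* is a union of $c$ consecutive sets among $P_0,\ldots,P_{g-1}$. There are at most $g^2$ runs, and a grouped vertex lies in a given run of length $c$ with probability $c/g$.

For $u\in V$ and an integer $j\ge0$, let $B=B_{uj}$ be the set of grouped vertices $v$ with $2^{-j-1}<\Lambda a(u,v)\le2^{-j}$, and let $\mu=a_u(B)$. If $B\ne\emptyset$, let $E_{uj}$ be the event that some run $Q$, of length $c$ say, satisfies

$$a_u(B\cap Q)>\Big(\frac cg+\eta\Big)\mu+\eta2^{-j/2}.$$

A group $\Gamma$ contributes at most $a_u(B\cap\Gamma)\le g2^{-j}/\Lambda$ to the left-hand side, and $\sum_\Gamma a_u(B\cap\Gamma)^2\le g\mu2^{-j}/\Lambda$. Also $(\mu+2^{-j/2})^2/\mu\ge\mu+2\cdot2^{-j/2}$ and $\mu\ge|B|2^{-j-1}/\Lambda$. Hoeffding's inequality therefore gives

$$\Pr(E_{uj})\le g^2\exp\Big(-\frac{2\Lambda2^j}{g^3}\big(\mu+2\cdot2^{-j/2}\big)\Big)\le g^2e^{-4kg2^{j/2}}\,e^{-|B|/g^3}. \qquad (7)$$

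Put $x(E_{uj})=4^{-j}/(24k^2g^9)$. Since $2^{j/2}\ge1+j/3$, $k\ge2$ and $g\ge30$, we have $g^2e^{-4kg2^{j/2}}\le x(E_{uj})$.

For a given $j$, a vertex outside $H$ belongs to at most $3kg\cdot2^{j+1}\Lambda$ of the sets $B_{uj}$. So a group affects at most $6k^2g^62^j$ events with second index $j$, and the numbers $x(E)$ of all the events it affects sum to at most $1/(2g^3)$. The event $E_{uj}$ depends on at most $|B|$ groups. As $1-x\ge e^{-2x}$ for $0\le x\le\frac12$, the product in the local lemma is at least $e^{-|B|/g^3}$. By (7) the local lemma applies. There are at most $n^2$ events, so an outcome avoiding them is found in expected polynomial time.

Take such an outcome and an interval $I$. The grouped vertices $v_t$ with $t/\nu\in I$ lie in a run of length at most $\nu|I|/h+2\le g|I|+3$. Summing over $j$, we find that the left-hand side of (2) is at most

$$(|I|+4\eta)\,a_u(X)+\eta\sum_{j\ge0}2^{-j/2}+\frac g\Lambda\le|I|\,a_u(X)+8\eta. \qquad\square$$

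**Theorem 1.** The algorithm makes at most $n^2W$ moves and returns a partition with $|V_i|=n_i$ for all $i$. Its expected running time is polynomial in $n$, $W$ and $1/\epsilon$.

**Proof.** In one execution of (a), let $\beta_t=\max_u\Pr(u\in L_t)$. Since $\sum_v a(u,v)^2\le1/\Lambda$, Hoeffding's inequality gives $\beta_0\le2ke^{-2kg^2}$. The expectation of $a_u(L_t)$ is at most $\beta_t$, so (5) and Markov's inequality give $\beta_{t+1}\le(1+g)\beta_t$. Thus

$$\beta_{2k-2}\le2k(1+g)^{2k}e^{-2kg^2}\le\gamma/6,$$

and (a) succeeds with probability at least $\frac12$. Afterwards $|U|\le2\gamma n/3$. From here on we need only $|U|\le\gamma n$.

Let $W_{ii}$ be the weight of the edges inside $U_i$. The potential $\sum_iW_{ii}/n_i$ lies in $[0,W]$. A move satisfying (6) lowers it by at least $1/(n_in_l)\ge1/n^2$, which bounds the number of moves.

All labels and all list entries are large indices. So $U_i$ is empty unless $i$ is large, and for large $i$ we have $|U_i|\le\gamma n\le n_i$. The numbers $n_i-|U_i|$ are therefore nonnegative and sum to $|F|$, as the last step requires. $\square$

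## WORST CASE BOUND

We first bound the uncut weight with an additive term that depends on $k$. We then remove this dependence by applying the algorithm recursively.

**Theorem 2.** Let $c_0=10^6$. The partition returned by the algorithm satisfies, for every $i$ and every $u\in V_i$,

$$w_{uV_i}\le(\rho_i+\epsilon)\,d(u)+c_0k\epsilon^{-3}m(u). \qquad (8)$$

**Proof.** If $u\notin L_0$, then the definition of $L_0$, together with (2) for $U\setminus H$, gives

$$a_u(\{v\in U:\lambda(v)\in J\})\le q(J)\,a_u(U)+9\eta\qquad(J\in\mathcal J). \qquad (9)$$

By (5), we also have

$$a_u(L_{t-1})\le\eta\quad\text{whenever } t\ge0 \text{ and } u\notin L_t. \qquad (10)$$

We claim that every $u\in V_i$ satisfies

$$a_u(U_i)\le\theta_i\,a_u(U)+10\eta. \qquad (11)$$

*Case 1: $u\in F$.* Then $u\notin L_{2k-2}$, so $a_u(L_{2k-3})\le\eta$. A vertex $v\in U\setminus L_{2k-3}$ has level $2k-2$. It is either fixed, or has label $k$ and list $\{k\}$. In both situations it lies in $U_{\lambda(v)}$. Now (9) with $J=\{i\}$ and (4) give (11).

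*Case 2: $u$ is fixed.* Then $\lambda(u)=i$ and $\ell(u)\ge2i$. Hence $u\notin L_{2i-1}$, and $a_u(L_{2i-2})\le\eta$. A vertex $v\in U_i\setminus L_{2i-2}$ has level at least $2i-1$. If it were movable, its list would not contain $i$. So it is fixed and has label $i$, and (11) follows as in Case 1.

*Case 3: $u$ is movable.* Let $j=\lceil\ell(u)/2\rceil\le k-1$. The list $A=A(u)$ consists of the large indices greater than $j$, so $\theta(A)=\theta_{j+1}+\cdots+\theta_k$. We show that

$$\sum_{l\in A}a_u(U_l)\le\theta(A)\,a_u(U)+10\eta. \qquad (12)$$

If $j=0$, this holds because $\theta(A)\ge1$. If $j\ge1$, then $u\notin L_{2j-2}$, so $a_u(L_{2j-3})\le\eta$. A vertex of $U\setminus L_{2j-3}$ has level at least $2j-2$. If its label is less than $j$, it is fixed and lies in no $U_l$ with $l\in A$. Thus every vertex outside $L_{2j-3}$ that contributes to (12) has label at least $j$. Inequality (9) with $J=\{j,\ldots,k\}$ and the second inequality in (4) now give (12).

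When the search stops, (6) fails for every $l\in A$. Since $\theta_l$ is proportional to $n_l$ on large indices, this means that $\theta_l\,a_u(U_i)\le\theta_i\,a_u(U_l)$. Sum over $l\in A$, divide by $\theta(A)\ge\theta_i>0$, and apply (12). This proves (11) in the last case.

The block $F_i$ corresponds in (2) to an interval of length

$$\frac{|F_i|}{|F|}\le\frac{n_i}{(1-\gamma)n}\le\rho_i+\eta,$$

so $a_u(F_i)\le\rho_i\,a_u(F)+9\eta$. Adding (11) and using (3), we obtain $a_u(V_i)\le\rho_i\,a_u(V)+22\eta$. Multiplication by $d(u)+\Lambda m(u)$ gives

$$w_{uV_i}\le(\rho_i+22\eta)\,d(u)+22kg^3m(u).$$

Since $30/\epsilon\le g\le31/\epsilon$, inequality (8) follows. $\square$

The recursion will leave out some subsets of small total size. The next lemma chooses them directly.

**Lemma 2.** Let $0<\delta\le1$, $X\subseteq V$, and let $s$ be an integer with $1\le s\le|X|/2$. In expected polynomial time one can find $Y\subseteq X$ with $|Y|=s$ such that every $u\in Y$ satisfies

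$$w_{uY}\le(1+3\delta)\frac{s}{|X|}\,d(u)+\delta^{-2}m(u).$$

**Proof.** Form $R$ by taking each vertex of $X$ independently with probability $p=(1+\delta)s/|X|$. The variable $w_{uR}$ is independent of the event $u\in R$. Its mean is at most $pd(u)$ and its variance is at most $pd(u)m(u)$. Call $u\in R$ good if $w_{uR}\le(1+\delta)pd(u)+\delta^{-2}m(u)$. Isolated vertices of $R$ are good. By Chebyshev's inequality, any other vertex of $R$ fails to be good with probability at most

$$\frac{pd(u)m(u)}{(\delta pd(u)+\delta^{-2}m(u))^2}\le\frac\delta4 .$$

The number of good vertices is an integer between $0$ and $n$, with mean at least $(1+\delta)(1-\delta/4)s\ge s$. It is therefore at least $s$ with probability at least $1/n$. Any $s$ good vertices form a suitable set $Y$. $\square$

The following is our main result.

**Theorem 3.** For every $0<\epsilon\le1$ there is a constant $C=O(\epsilon^{-14})$ with the following property. For every weighted graph, every $k\ge2$ and all positive sizes $n_1\le\cdots\le n_k$ with sum $n$, there is a partition with $|V_i|=n_i$ such that

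$$w_{uV_i}\le(1+\epsilon)\frac{n_i}{n-n_{k-1}}\,d(u)+C\,m(u)\quad\text{for all } i \text{ and all } u\in V_i. \qquad (13)$$

Such a partition can be found in expected time polynomial in $n$, $W$ and $1/\epsilon$.

**Proof.** Let $\delta=\epsilon/20$ and $K=\lceil60/\delta\rceil$. Let $j_0$ be the least integer with $3K2^{-3j_0/4}\le\delta$, so that $2^{j_0}=O(\epsilon^{-8/3})$.

*Grouping the subsets.* We build a forest whose nodes have a size and a rank. The leaves are the indices $i$, with size $n_i$ and rank $0$. A node has *class* $j$ if its size lies in $(2^{-j-1}n,\,2^{-j}n]$. As long as there are $K2^r$ roots with a common rank $r$ and a common class $j>j_0$, give them a new parent. Its size is the sum of their sizes, so its class $j'$ is less than $j$. Its rank is $\min\{r+1,\lfloor j'/4\rfloor\}$.

A node of class $j$ has rank at most $j/4$. Hence every node that is not a leaf has size at most $K2^{-3j_0/4}n\le\delta n$. When the construction stops, the roots of class greater than $j_0$ have total size at most

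$$\sum_{j>j_0}\ \sum_{0\le r\le j/4}K2^r2^{-j}n\le2Kn\sum_{j>j_0}2^{-3j/4}\le\delta n .$$

For the leaves of their trees, choose the sets $V_i$ one after another by Lemma 2, with $X$ the set of unassigned vertices. Since $|X|\ge(1-\delta)n$ throughout, these sets satisfy (13).

*The first division.* Call the other roots *top nodes*. There are fewer than $2^{j_0+1}$ of them. Their sizes sum to the number $n'\ge(1-\delta)n$ of unassigned vertices. Divide these vertices among the top nodes by Theorem 2, applied to the induced subgraph with accuracy $\epsilon_0=\delta2^{-j_0-1}$.

The second largest size $s'$ of a top node is at most $\max\{n_{k-1},\delta n\}$. Therefore

$$n'-s'\ge n-n_{k-1}-2\delta n\ge(1-4\delta)(n-n_{k-1}).$$

A top node of size $s$ has $\epsilon_0\le\delta s/n$. If it receives the set $X$, then every $u\in X$ satisfies

$$\frac{w_{uX}}{s}\le\frac{(1+6\delta)\,d(u)}{n-n_{k-1}}+\frac{C_1m(u)}{s},\qquad C_1=c_02^{j_0+1}\epsilon_0^{-3}=O(\epsilon^{-14}). \qquad (14)$$

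If there is only one top node, no division is needed, and (14) holds because $s=n'$.

*The later divisions.* When a node with $b$ children has received its set, divide that set among the children by Theorem 2, applied to the induced subgraph with accuracy $b^{-2}$. The sets received by the leaves are the remaining subsets $V_i$.

Fix such a leaf $i$ and a vertex $u\in V_i$. Let $x_0=i,x_1,\ldots,x_T$ be the path to its top node. Write $s_t$, $j_t$ and $r_t$ for the size, class and rank of $x_t$, and $d_t$ for the weight from $u$ to the set received by $x_t$.

For $t<T$, the node $x_{t+1}$ has $b_t=K2^{r_t}$ children. They have a common class, so each has between $1/(2b_t)$ and $2/b_t$ of the size of $x_{t+1}$. Theorem 2 gives

$$d_t\le\Big(\frac{s_t/s_{t+1}}{1-2/b_t}+\frac1{b_t^2}\Big)d_{t+1}+c_0b_t^7m(u),$$

and hence

$$\frac{d_t}{s_t}\le\Big(1+\frac6{b_t}\Big)\frac{d_{t+1}}{s_{t+1}}+\frac{c_0b_t^7m(u)}{s_t}. \qquad (15)$$

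The classes $j_t$ decrease strictly, and induction gives $r_t=\min\{t,\lfloor j_t/4\rfloor\}$. Thus

$$\sum_t2^{-r_t}\le\sum_{t\ge0}2^{-t}+\sum_{j\ge0}2^{-\lfloor j/4\rfloor}=10,$$

and the product of the factors $1+6/b_t$ is at most $e^{60/K}\le e^\delta$.

The ranks start at $0$ and rise by at most one per step. So each of $0,\ldots,r_t-1$ occurs before step $t$, and

$$\frac{s_0}{s_t}\le\prod_{t'<t}\frac2{b_{t'}}\le2^{-t}\,2^{-r_t(r_t-1)/2}.$$

Since $7r-r(r-1)/2\le28$ for all integers $r$, it follows that $\sum_{t<T}b_t^7s_0/s_t\le2^{29}K^7$. Iterating (15) and then using (14), we get

$$w_{uV_i}=d_0\le e^\delta(1+6\delta)\frac{n_i}{n-n_{k-1}}\,d(u)+e^\delta\big(C_1+2^{29}c_0K^7\big)m(u).$$

As $e^\delta(1+6\delta)\le1+\epsilon$, this is (13).

The local search algorithm and Lemma 2 are each used at most $k$ times. Every reciprocal accuracy is bounded by a polynomial in $n$ and $1/\epsilon$, so the running time follows from Theorem 1. $\square$

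Call a partition *equitable* if the sizes of its subsets differ by at most one.

**Corollary 1.** For every $0<\epsilon\le1$ there is a constant $C$ such that, for every $k\ge2$, every weighted graph has an equitable partition into $k$ subsets with

$$w_{uV_i}\le\frac{1+\epsilon}{k-1}\,d(u)+C\,m(u)\quad\text{for all } i \text{ and all } u\in V_i .$$

**Proof.** Let $h=\lfloor n/k\rfloor$. If $h<3/\epsilon$, every equitable partition works, since $w_{uV_i}\le h\,m(u)$. Otherwise $\rho_i\le\frac{h+1}{(k-1)h}\le\frac{1+\epsilon/3}{k-1}$, and we apply Theorem 3 with $\epsilon/3$. $\square$

**Corollary 2.** For every $0<\epsilon\le1$ there is a constant $D$ such that, for every $k\ge3$, every unweighted graph of minimum degree at least $D$ has an equitable partition into $k$ subsets in which each vertex $u$ has at least $\big(\frac{k-2}{k-1}-\epsilon\big)d(u)$ neighbors outside its own subset. The partition can be found in expected polynomial time.

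**Proof.** Apply Corollary 1 with $\epsilon/2$, and take $D=2C/\epsilon$. Here $m(u)=1$ and $W\le n^2$. $\square$

For $k\ge4$ we have $\frac{k-2}{k-1}>\frac{k-1}{k+1}$. So when $\epsilon$ is small enough, every single vertex in Corollary 2 receives a larger fraction than the one Wu & Zhu (2014) proved for the total weight.

## LOWER BOUNDS

One might hope that (13) holds with $n_i/n$, the value suggested by a random partition. For weighted graphs this is false.

**Theorem 4.** For every $C\ge0$ there is a weighted graph, with $n$ divisible by $4$, that has no partition with $|V_1|=n/4$ and $|V_2|=3n/4$ satisfying

$$w_{uV_i}\le\Big(\frac{|V_i|}{n}+\frac1{50}\Big)d(u)+C\,m(u)\quad\text{for } i=1,2 \text{ and all } u\in V_i. \qquad (16)$$

**Proof.** Fix an integer $D\ge100(C+1)$ and start with $2D$ vertices. To *attach* a set $Y$ of new vertices to a set $Z$ of at least $D$ old vertices means to join all of $Y$ to all of $Z$ by edges of one common weight $\omega$. The weights are chosen at the end, in reverse order, so that each $\omega$ is at least the total weight of all later edges. A vertex $u\in Y$ then has $m(u)=\omega$ and $d(u)\le(|Z|+1)\omega$.

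Suppose that a partition of the final graph has the given sizes and satisfies (16). Write $f(Z)=|Z\cap V_1|/|Z|$. If $Y$ is attached to $Z$, then (16) implies that

$$f(Z)>0.28\ \Rightarrow\ f(Y)=0,\qquad f(Z)<0.22\ \Rightarrow\ f(Y)=1. \qquad (17)$$

Call $Z$ *pure* if $f(Z)\in\{0,1\}$. A *chain on $Z$* consists of four sets $Y_1,\ldots,Y_4$ of size $D$, with $Y_1$ attached to $Z$ and each further set attached to its predecessor. By (17), both $f(Y_1)+f(Y_2)$ and $f(Y_3)+f(Y_4)$ are at least $0.22$. If $Z$ is pure, both equal $1$.

To *combine* $Z$ and $Z'$, build a chain on each, and attach a set $Y$ of size $D$ to the union of the eight new sets. If $Z$ or $Z'$ is pure, this union has $f\ge(2+0.44)/8>0.28$. Then $f(Y)=0$, and in particular $Y$ is pure.

List all $D$-element subsets of the initial $2D$ vertices. Combine the first two, combine the result with the third, and so on. At least one listed set is pure, so the final result lies in $V_2$. Attach to it one last set, so large that it contains more than a quarter of all vertices and makes $n$ divisible by $4$. By (17) this set lies in $V_1$, a contradiction. $\square$

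Finally, the constant $\frac1{k-1}$ is exact for a slightly stronger statement, which the algorithm also proves. A vertex is *preassigned* if its subset is given in the input. No bound is required at such a vertex.

**Theorem 5.** Let $k\ge2$.

(i) For all $0<\epsilon\le1$ and $\Delta\ge1$ there is $\gamma'>0$ with the following property. Suppose that $k$ divides $n$, every vertex has at most $\Delta$ neighbors, and at most $\gamma'n$ vertices are preassigned. Then the assignment extends to a partition into $k$ equal subsets in which all other vertices satisfy (8) with $\rho_i=\frac1{k-1}$.

(ii) For all $0\le\theta<\frac1{k-1}$ and $C\ge0$ there are arbitrarily large weighted graphs, of bounded degree, with $k$ dividing $n$ and with a bounded number of preassigned vertices, that have the following property. Every extension with $w_{uV_i}\le\theta d(u)+Cm(u)$ for all $i$ and all other $u\in V_i$ has $|V_1|\ge0.99n$.

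**Proof.** (i) All indices are large. After step (a) has succeeded, add the preassigned vertices to $L_0$ and recompute the sets $L_t$ by (5). In step (c), give each preassigned vertex its prescribed index as its only list entry.

By induction, $L_t$ changes only within distance $t$ of the preassigned vertices. With $\gamma'=\gamma/(3(\Delta+1)^{2k-2})$, we therefore still have $|U|\le\gamma n$. The proof of (11) for a vertex $u$ does not depend on which subsets contain the other vertices of $L_0$. So Theorems 1 and 2 remain valid, apart from the bound at the preassigned vertices.

(ii) Let $b=99(k-1)$. Choose a positive integer $R$ and a positive multiple $D$ of $k$ such that

$$\theta\Big(k-1+\frac{kb}{R}\Big)+\frac CD<1. \qquad (18)$$

Take disjoint sets $X_{t,i}$, for $0\le t\le M$ and $1\le i\le k$, of size $bD$ if $i=1$ and of size $D$ otherwise. For $t\ge1$ and $l\ne i$, join all of $X_{t,i}$ to all of $X_{t-1,l}$ by edges of weight $R^{M-t}bD/|X_{t-1,l}|$. Preassign $X_{0,i}$ to $V_i$. The degrees and the number of preassigned vertices are bounded independently of $M$.

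Let $u\in X_{t,i}$ with $t\ge1$, and put $B=R^{M-t}bD$. Then $u$ has weight $B$ to each $X_{t-1,l}$ with $l\ne i$. Moreover $d(u)\le(k-1+kb/R)B$ and $m(u)\le B/D$, so (18) gives $B>\theta d(u)+Cm(u)$. If $X_{t-1,l}\subseteq V_l$ for all $l$, it follows that $u\in V_i$. By induction $X_{t,i}\subseteq V_i$ for all $t$ and $i$, and hence $|V_1|/n=b/(b+k-1)=0.99$. $\square$

Theorem 4 uses unequal sizes, and Theorem 5 uses preassigned vertices. For equal sizes without preassigned vertices, our results place the best coefficient of $d(u)$ between $\frac1k$ and $\frac1{k-1}$, and do not determine it.

## REFERENCES

Ageev, A. A. & Sviridenko, M. I. 2000. An approximation algorithm for hypergraph max k-cut with given sizes of parts. Lecture Notes in Computer Science **1879**: 32-41, Springer.

Albertson, M. O. & Moore, E. H. 1999. Extending graph colorings. Journal of Combinatorial Theory, Series B **77**(1): 83-95.

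Bollobás, B. & Scott, A. D. 2002. Problems and results on judicious partitions. Random Structures and Algorithms **21**: 414-430.

Gaur, D. R., Krishnamurti, R. & Kohli, R. 2008. The capacitated max k-cut problem. Mathematical Programming **115**(1): 65-72.

Gaur, D. R., Krishnamurti, R. & Kohli, R. 2011. Erratum to: The capacitated max k-cut problem. Mathematical Programming **126**(1): 191.

Hajnal, A. & Szemerédi, E. 1970. Proof of a conjecture of P. Erdős. Combinatorial Theory and its Applications II: 601-623, North-Holland.

Harvey, N. J. A. 2015. A note on the discrepancy of matrices with bounded row and column sums. Discrete Mathematics **338**(4): 517-521.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association **58**: 13-30.

Ji, Y., Ma, J., Yan, J. & Yu, X. 2019. On problems about judicious bipartitions of graphs. Journal of Combinatorial Theory, Series B **139**: 230-250.

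Li, L., Micha, E., Nikolov, A. & Shah, N. 2023. Partitioning friends fairly. Proceedings of the AAAI Conference on Artificial Intelligence **37**(5): 5747-5754.

Lovász, L. 1966. On decomposition of graphs. Studia Scientiarum Mathematicarum Hungarica **1**: 237-238.

Ma, J. & Wu, H. 2026. Bisections of graphs under degree constraints. Advances in Combinatorics, arXiv:2504.15096.

Moser, R. A. & Tardos, G. 2010. A constructive proof of the general Lovász local lemma. Journal of the ACM **57**(2): Article 11.

Wu, J. & Zhu, W. 2014. On a local search algorithm for the capacitated max-k-cut problem. Kuwait Journal of Science **41**(3): 129-138.
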